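# A short proof of the error bound for option-implied Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the bound of Qin and Todorov (2019) on the integrated squared error of their Lévy density estimator, which is computed from noisy prices of short-maturity options. We use only part of their assumptions: Sobolev smoothness of the target, jumps of finite variation, exponential moment bounds, continuity in mean of the volatility and the jump compensator, and conditionally centered and uncorrelated errors on the scale of the option prices. The original proof compares option prices, strike by strike, with those of two approximating processes. Here no approximating process is needed. Dynkin's formula is applied to two explicit functions, and the errors due to the strike grid are bounded on the payoff before expectations are taken. The argument yields the theorem in full, with a smaller term for the effect of the maturity.

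*MSC2020 subject classifications.* Primary 62G07, 62M05; secondary 60H30, 91G20.

*Key words and phrases.* Dynkin's formula, Itô semimartingale, Lévy density, option spanning, short maturity.

## 1. Introduction

An out-of-the-money option that is close to expiration owes most of its value to the chance of a jump. A cross-section of such options should therefore reveal the current risk-neutral Lévy density $\nu_t$ of the log-price. Qin and Todorov [9] made this precise. They estimate the characteristic function of the return by a portfolio of options, take the third derivative of its logarithm, and recover $z^3\nu_t(z)$ by Fourier inversion. Their main theorem bounds the integrated squared error as the maturity $T$ and the mesh of the strike grid tend to zero.

The proof in [9] follows the motivation for the estimator, which is that over a short interval the log-price resembles a Lévy process. The log-price is coupled with such a process through an intermediate one that has Gaussian volatility. Seven lemmas give moment bounds and compare and bound the three families of option prices over several ranges of strikes. An eighth treats the observation errors.

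We show that this comparison can be left out. The proof rests on three observations.

1. Up to a constant, the third derivative of the true characteristic function is the mean of $x^3e^{iux}$ at the return $x$. This function and its first two derivatives vanish at zero. Hence only the jump term of Dynkin's formula survives at first order, and that term is the Fourier transform we want.
2. Discretization and truncation of the strike integral are linear operations, so they can be carried out on the payoff for a fixed return $x$. The resulting errors are controlled by the functions $(e^{|x|-\ell}-1)^+$, $\ell\ge0$. One more use of Dynkin's formula bounds all their second moments.
3. The same bounds show that the nonlinear terms of the estimator do not exceed the claimed error.

The only tool from stochastic calculus is Itô's formula. No result of [9] is used, and no case distinction is made on the size of the mesh relative to $T$.

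Three lines of earlier work bear on the argument. The first is inference from options. The model, the estimator and the theorem are due to [9]. We keep from that paper the use of Plancherel's identity, the control of the denominator on an event of high probability, and the split of the portfolio error into noise, discretization and truncation. Our payoff inequality is a variant of the Chebyshev-type bounds in its Lemmas 2 and 5. The spanning identity is that of [1] and [5]. Spectral estimators at a fixed maturity are studied in [2] and [12], and short-maturity estimators of volatility and of jump variation in [10] and [11]. We know of no earlier proof of the theorem other than the one in [9].

The second is small-time asymptotics. Bentata and Cont [3] obtain short-time limits for Itô semimartingales directly from Itô's formula, as an alternative to freezing the characteristics as in [8]. Our Lemma 2 is a quantitative version of their Proposition 2.1 for a family of unbounded oscillating functions. For unbounded moments of Lévy processes, see [7], and see [4] for an approach to them through Dynkin's formula.

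The third is estimation from high-frequency increments. Comte and Genon-Catalot [6, Section 4] use the third derivative to remove the volatility of a Lévy process. The idea that the nonlinear terms can be discarded over a short horizon is also theirs.

Section 2 describes the data and Section 3 lists the assumptions. Section 4 defines the estimator and states the results. Section 5 concludes, and Section 6 contains the proofs.

## 2. Setup and notation

We work in the setting of [9]. The asset price $X$ is defined on $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F_s)_{s\ge0},\mathbb P^{(0)})$, and $\mathbb Q$ is a risk-neutral measure, locally equivalent to $\mathbb P^{(0)}$. The date $t$ is fixed and $\mathbb E_t^{\mathbb Q}=\mathbb E^{\mathbb Q}(\,\cdot\mid\mathcal F_t)$. We normalize $X_t=1$. Under $\mathbb Q$, the log-price $x=\ln X$ satisfies

$$
x_s=\int_t^s a_v\,dv+\int_t^s\sigma_v\,dW_v+\int_t^s\!\int_{\mathbb R}z\,\widetilde\mu(dv,dz),\qquad s\ge t. \tag{2.1}
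$$

Here $W$ is a Brownian motion, and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_v(z)\,dv\,dz$. Interest and dividends are zero, so the forward price is $\mathbb E_t^{\mathbb Q}e^{x_{t+T}}=1$. The out-of-the-money option with log-strike $k$ and maturity $T$ has price

$$
O_T(k)=\begin{cases}\mathbb E_t^{\mathbb Q}(e^k-e^{x_{t+T}})^+,&k\le0,\\[2pt] \mathbb E_t^{\mathbb Q}(e^{x_{t+T}}-e^k)^+,&k>0.\end{cases} \tag{2.2}
$$

The data are

$$
\widehat O_T(k_j)=O_T(k_j)+\varepsilon_j,\qquad \underline k=k_1<\dots<k_N=\overline k,
$$

with errors defined on an extension $(\Omega,\mathcal F,\mathbb P)$ of the original space. We put $\Delta_j=k_j-k_{j-1}$ and $L=(-\underline k)\wedge\overline k$. Limits are taken along a sequence of such experiments with $T\to0$, and a subscript $N$ marks dependence on the experiment.

The target of the estimation and its Fourier transform are

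$$
h_t(z)=z^3\nu_t(z),\qquad h_t^*(u)=\int_{\mathbb R}e^{iuz}h_t(z)\,dz.
$$

## 3. Assumptions

In what follows, $C_t<\infty$ and $\overline t>t$ are $\mathcal F_t$-measurable and do not depend on the experiment. We write

$$
J_s=\int_{\mathbb R}(e^{3|z|}-1)\nu_s(z)\,dz.
$$

**B1.** *We have $h_t\in L^1\cap L^2$ and $\int|h_t^*(u)|^2(1+u^2)^r\,du\le C_t$ for a constant $r>0$.*

**B2.** *For $s\in[t,\overline t]$,*

$$
\mathbb E_t^{\mathbb Q}\big(a_s^4+\sigma_s^4+e^{4|x_s|}+J_s^4\big)\le C_t.
$$

**B3.** *For $s\in[t,\overline t]$,*

$$
\mathbb E_t^{\mathbb Q}(\sigma_s-\sigma_t)^4+\mathbb E_t^{\mathbb Q}\Big(\int_{\mathbb R}z^2|\nu_s(z)-\nu_t(z)|\,dz\Big)^2\le C_t(s-t).
$$

**B4.** *The grid is $\mathcal F_t$-measurable. For a deterministic $\overline\Delta\to0$, we have $\max_j\Delta_j\le\overline\Delta$ with probability tending to one.*

**B5.** *Given $\mathcal F^{(0)}$, the errors are centered and uncorrelated. Moreover, $\mathbb E(\varepsilon_j^2\mid\mathcal F^{(0)})\le V_N\,O_T(k_j)^2$ for all $j$, where $V_N=O_p(1)$ is $\mathcal F_t$-measurable.*

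These conditions are implied by Assumptions A1–A6 of [9]:

- B1 is A1.
- B2 follows from their (3.2), which has the sixth moment of $\sigma_s$ in place of the fourth.
- B3 follows from their (3.4) with $p=4$ and their (3.5) with $p=2$. The latter has the larger weight $e^{z\vee0}|z|\vee z^2$.
- B4 is the upper bound in A5.
- B5 follows from A6, with $V_N$ the largest relative error variance.

We do not use the semimartingale model for the volatility (A2), any continuity of the drift, or a lower bound on the strike gaps.

## 4. Recovery of the Lévy density

The estimator of [9] is built in three steps. The characteristic function $f_T(u)=\mathbb E_t^{\mathbb Q}e^{iux_{t+T}}$ is estimated by

$$
\hat f_T(u)=1-(u^2+iu)\sum_{j=2}^Ne^{(iu-1)k_{j-1}}\widehat O_T(k_{j-1})\Delta_j. \tag{4.1}
$$

Its third logarithmic derivative gives

$$
\hat h_t^*=\frac iT\bigg(\frac{\hat f_T'''}{\hat f_T}-3\frac{\hat f_T'\hat f_T''}{\hat f_T^2}+2\frac{(\hat f_T')^3}{\hat f_T^3}\bigg). \tag{4.2}
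$$

Finally, for deterministic cutoffs $u_{N,l}<0<u_{N,h}$,

$$
\hat h_t(z)=\frac1{2\pi}\int_{u_{N,l}}^{u_{N,h}}e^{-iuz}\hat h_t^*(u)\,du. \tag{4.3}
$$

If $\hat f_T$ has a zero between the cutoffs, set $\hat h_t=0$. The proof shows that the probability of this event tends to zero.

**Theorem 1.** *Assume B1–B5, and let $L\ge1$ with probability tending to one. Let $-u_{N,l}\asymp u_{N,h}\asymp u_N$, where*

$$
u_N\to\infty\quad\text{and}\quad u_N^2(T+\overline\Delta)\to0. \tag{4.4}
$$

*Then*

$$
\int_{\mathbb R}|\hat h_t(z)-h_t(z)|^2\,dz=O_p\big(u_N^{-2r}\vee u_N^5\Gamma_N^\circ\big),\qquad
\Gamma_N^\circ=\overline\Delta\vee T\ln^2T\vee L^6e^{-6L}. \tag{4.5}
$$

The main theorem of [9] is a special case.

**Corollary 1** (Theorem 1 of [9]). *Assume A1–A6 of [9], or only B1–B5. Let $\overline\Delta\asymp T^\alpha$, $e^{\overline k}\asymp T^{-\beta}$ and $e^{\underline k}\asymp T^\gamma$ for some $\alpha,\beta,\gamma>0$. Let $-u_{N,l}\asymp u_{N,h}\asymp u_N$, with $u_N\to\infty$ and $u_N^2(T+\overline\Delta)|\ln T|^2\to0$. Then*

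$$
\int_{\mathbb R}|\hat h_t(z)-h_t(z)|^2\,dz=O_p\big(u_N^{-2r}\vee u_N^5\Gamma_N\big),
$$

*where*

$$
\Gamma_N=\overline\Delta\vee T(\ln^8T)\big(e^{-2\underline k}|\underline k|^6\wedge T^{-1/3}\big)\vee e^{6\underline k}|\underline k|^6\vee e^{-6\overline k}|\overline k|^6.
$$

Indeed, these hypotheses imply (4.4) and $L\to\infty$, and $\Gamma_N^\circ\le\Gamma_N$ as soon as $T\le1/e$ and $L\ge1$.

The three terms of $\Gamma_N^\circ$ account for the noise and the mesh, the positive maturity, and the finite range of strikes. When $\Gamma_N^\circ=O(\overline\Delta)$, the choice $u_N\asymp\overline\Delta^{-1/(2r+5)}$ gives the rate $\overline\Delta^{2r/(2r+5)}$ found in [9]. In the setting of Corollary 1, this happens whenever $\alpha<1\wedge6\beta\wedge6\gamma$. By comparison, $\Gamma_N=O(\overline\Delta)$ also requires $\alpha<1-(2\gamma\wedge\frac13)$, and hence $\alpha<3/4$.

## 5. Conclusion

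The Lévy approximation explains the form of the estimator of [9], but it is not needed to bound its error. Under B1–B5, two estimates for the true return distribution suffice, and the rest is calculus on the option payoff. We have treated the upper bound only. The probability limit and the minimax lower bound in the supplement to [9] are separate results and are not reproved here.

## 6. Proofs

### 6.1. Notation and decomposition

Put $U=(-u_{N,l})\vee u_{N,h}\asymp u_N$ and $\tau=T+\sqrt T\,\overline\Delta$. By (4.4), we may assume that $T\le1/e$, $U\ge1$ and $U^2(T+\overline\Delta)\le1$. Then

$$
U^2\tau\le1,\qquad U\tau\le2\sqrt T,\qquad U\overline\Delta\le\overline\Delta^{1/2}. \tag{6.1}
$$

For $M\ge1$, consider the $\mathcal F_t$-measurable event

$$
\Omega_{N,M}=\{C_t\vee V_N\le M,\ \ t+T\le\overline t,\ \ \max\nolimits_j\Delta_j\le\overline\Delta,\ \ L\ge1\}.
$$

Since $\lim_{M\to\infty}\liminf_N\mathbb P(\Omega_{N,M})=1$, we fix $M$ and work on this event throughout. The symbol $\lesssim$ denotes inequality up to a constant that depends only on $M$. Taking $s=t$ in B2 gives $\sigma_t^2+J_t\lesssim1$, and hence $\sup_u|h_t^*(u)|\lesssim1$.

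Write $\xi=x_{t+T}$. Conditional means of functions of $\xi$ are computed under a regular conditional law. Bounds on them that are continuous in a parameter thus hold for all its values outside a single null set.

For $\ell\ge0$, let

$$
Y_\ell(x)=(e^{|x|-\ell}-1)^+,\qquad Y=Y_0.
$$

We will use $(|x|-\ell)^+\le Y_\ell(x)$, and $|x|^p\le6Y(x)$ for $p=1,2,3$.

The payoff per unit of strike is

$$
\psi(x,k)=(1-e^{x-k})^+1_{\{k\le0\}}+(e^{x-k}-1)^+1_{\{k>0\}},
$$

so that $e^{-k}O_T(k)=\mathbb E_t^{\mathbb Q}\psi(\xi,k)$. It vanishes unless $k$ lies between $0$ and $x$, and

$$
0\le\psi(x,k)\le(e^{|x|-|k|}-1)^+\le e^{\ell-|k|}\,Y_\ell(x)\,1_{\{|k|\le|x|\}},\qquad |k|\ge\ell\ge0. \tag{6.2}
$$

Evaluating $\int_{\mathbb R}e^{iuk}\psi(x,k)\,dk=\int_0^xe^{iuk}(e^{x-k}-1)\,dk$ gives the spanning identity

$$
e^{iux}=1+iu(e^x-1)-(u^2+iu)\int_{\mathbb R}e^{iuk}\psi(x,k)\,dk. \tag{6.3}
$$

For $p=0,1,2,3$, define the portfolio errors

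$$
D_p(u)=\sum_{j=2}^Nk_{j-1}^pe^{(iu-1)k_{j-1}}\widehat O_T(k_{j-1})\Delta_j-\int_{\mathbb R}k^pe^{(iu-1)k}O_T(k)\,dk.
$$

Set $x=\xi$ in (6.3), take conditional means and use $\mathbb E_t^{\mathbb Q}e^\xi=1$. This yields

$$
\hat f_T(u)-f_T(u)=-(u^2+iu)D_0(u),\qquad D_0^{(p)}=i^pD_p. \tag{6.4}
$$

Fubini's theorem and differentiation under the integral are justified by (6.2) with $\ell=0$. Finally, put

$$
S=\max_{0\le p\le3}\sup_{u\in\mathbb R}|D_p(u)|,\qquad R(u)=U^2\sum_{p=1}^3|D_p(u)|.
$$

### 6.2. Proof of Theorem 1

Lemmas 1–3 of Section 6.3 give, uniformly in $|u|\le U$,

$$
\mathbb E_t^{\mathbb Q}\xi^2\lesssim T,\qquad |if_T'''(u)-Th_t^*(u)|\lesssim U^2T^{3/2}|\ln T|, \tag{6.5}
$$

$$
\mathbb E(S\mid\mathcal F^{(0)})\lesssim\tau,\qquad \mathbb E\big(R(u)^2\mid\mathcal F^{(0)}\big)\lesssim U^4T^2\Gamma_N^\circ. \tag{6.6}
$$

By Markov's inequality, $\mathbb P(\Omega_{N,M}\cap\{S>M'\tau\})\lesssim1/M'$. We may therefore fix $M'$ and assume $S\le M'\tau$. In this subsection, constants may also depend on $M'$.

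Let $|u|\le U$. Leibniz' rule applied to (6.4) gives

$$
\begin{aligned}
|\hat f_T-f_T|&\lesssim U^2S,&\qquad |\hat f_T'-f_T'|&\lesssim US+R,\\
|\hat f_T''-f_T''|&\lesssim S+R,&\qquad |\hat f_T'''-f_T'''|&\lesssim R.
\end{aligned} \tag{6.7}
$$

The last bound does not involve $D_0$, because $u^2+iu$ has zero third derivative.

From $\mathbb E_t^{\mathbb Q}\xi^2\lesssim T$ we get $|f_T-1|\lesssim U\sqrt T$, $|f_T'|\lesssim\sqrt T$ and $|f_T''|\lesssim T$. Together with (6.1) and (6.7), this gives

$$
R\lesssim1,\qquad|\hat f_T-1|\lesssim U\sqrt T,\qquad|\hat f_T'|\lesssim\sqrt T+R,\qquad|\hat f_T''|\lesssim\tau+R. \tag{6.8}
$$

Since $U\sqrt T\to0$, eventually $|\hat f_T|\ge1/2$ on $[-U,U]$. Now rearrange (4.2) as

$$
T\hat f_T\,(\hat h_t^*-h_t^*)=(i\hat f_T'''-Th_t^*)+Th_t^*(1-\hat f_T)-3i\frac{\hat f_T'\hat f_T''}{\hat f_T}+2i\frac{(\hat f_T')^3}{\hat f_T^2}.
$$

By (6.5), (6.7) and (6.8), the four terms on the right are bounded in modulus by constant multiples of

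$$
R+U^2T^{3/2}|\ln T|,\qquad UT^{3/2},\qquad \sqrt T\,\tau+R,\qquad T^{3/2}+R,
$$

respectively. As $\sqrt T\,\tau=T(\sqrt T+\overline\Delta)$, it follows that

$$
|\hat h_t^*(u)-h_t^*(u)|^2\lesssim T^{-2}R(u)^2+U^4\Gamma_N^\circ,\qquad|u|\le U. \tag{6.9}
$$

By (6.6) and Markov's inequality, the integral of the right side over $[-U,U]$ is $O_p(U^5\Gamma_N^\circ)$.

With $I=[u_{N,l},u_{N,h}]$, Plancherel's identity reads

$$
2\pi\int_{\mathbb R}|\hat h_t-h_t|^2\,dz=\int_I|\hat h_t^*-h_t^*|^2\,du+\int_{\mathbb R\setminus I}|h_t^*|^2\,du.
$$

The first term is $O_p(u_N^5\Gamma_N^\circ)$ by (6.9), and the second is $O_p(u_N^{-2r})$ by B1. ∎

### 6.3. Auxiliary results

We first record Dynkin's formula. Let $F$ be $C^1$ and piecewise $C^2$ with finitely many pieces, and suppose that $F$, $F'$ and $F''$ are $O(e^{2|x|})$. Where $F''$ jumps, define it as the average of its one-sided limits. For $s\in[t,t+T]$,

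$$
\mathbb E_t^{\mathbb Q}F(x_s)=F(0)+\int_t^s\mathbb E_t^{\mathbb Q}\big[\mathcal A_vF(x_v)\big]\,dv, \tag{6.10}
$$

where

$$
\mathcal A_vF(x)=\Big(a_v-\int z\nu_v(z)\,dz\Big)F'(x)+\frac{\sigma_v^2}2F''(x)+\int\big(F(x+z)-F(x)\big)\nu_v(z)\,dz.
$$

For $F\in C_c^\infty$ this follows from Itô's formula, since $\int|z|\nu_v(z)\,dz\le J_v$ and B2 makes the stochastic integrals martingales. For general $F$, multiply by a smooth cutoff $\chi(x/n)$ and convolve with an even mollifier of width $1/n$. The resulting $F_n$ and their first two derivatives converge everywhere and are $O(e^{2|x|})$ uniformly in $n$. Thus $F_n(x+z)-F_n(x)$ is uniformly $O(e^{2|x|}(e^{2|z|}-1))$, and $\mathcal A_vF_n(x_v)$ is dominated by a multiple of $e^{2|x_v|}(|a_v|+\sigma_v^2+J_v)$. This has bounded mean by B2 and the Cauchy–Schwarz inequality, so dominated convergence gives (6.10).

**Lemma 1.** *Assume B2 and B3. On $\Omega_{N,M}$, for $\ell\ge0$ and $s\in[t,t+T]$,*

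$$
\mathbb E_t^{\mathbb Q}Y_\ell(x_s)^2\lesssim T\big(e^{-3\ell}+\sqrt T\,e^{-2\ell}\big).
$$

*In particular, $\mathbb E_t^{\mathbb Q}x_s^2\le\mathbb E_t^{\mathbb Q}Y(x_s)^2\lesssim T$.*

*Proof.* The function $F=Y_\ell^2$ satisfies $F(0)=0$ and

$$
|F'(x)|\vee|F''(x)|\le4e^{2(|x|-\ell)}1_{\{|x|\ge\ell\}}\le4e^{3(|x|-\ell)}.
$$

Integrating the last bound gives $|F(x+z)-F(x)|\lesssim e^{3(|x|-\ell)}(e^{3|z|}-1)$. Since $\sigma_v^2\le2\sigma_t^2+2(\sigma_v-\sigma_t)^2$, we obtain

$$
|\mathcal A_vF(x_v)|\lesssim e^{-3\ell}e^{3|x_v|}\big(|a_v|+\sigma_t^2+J_v\big)+e^{-2\ell}e^{2|x_v|}(\sigma_v-\sigma_t)^2.
$$

By B2 and Hölder's inequality with exponents $4/3$ and $4$, the first term has conditional mean $\lesssim e^{-3\ell}$. By B2, B3 and the Cauchy–Schwarz inequality, the second has conditional mean $\lesssim e^{-2\ell}\sqrt T$. Now apply (6.10). ∎

**Lemma 2.** *Assume B2 and B3. On $\Omega_{N,M}$, for $|u|\le U$,*

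$$
|if_T'''(u)-Th_t^*(u)|\lesssim U^2T^{3/2}|\ln T|.
$$

*Proof.* Let $H(x)=x^3e^{iux}$. Then $if_T'''(u)=\mathbb E_t^{\mathbb Q}H(\xi)$ and $h_t^*(u)=\int H(z)\nu_t(z)\,dz$. We have $H(0)=0$ and

$$
|H'(x)|+|H''(x)|\lesssim U^2(|x|+|x|^3)\lesssim U^2Y(x).
$$

Using $Y(y+w)\le e^{|y|}e^{|w|}$, we deduce

$$
|H(x+z)-H(x)-H(z)|=\Big|\int_0^x\!\!\int_0^zH''(y+w)\,dw\,dy\Big|\lesssim U^2Y(x)Y(z).
$$

Therefore, for $v\in[t,t+T]$,

$$
|\mathcal A_vH(x_v)-h_t^*(u)|\lesssim U^2Y(x_v)\big(|a_v|+\sigma_v^2+J_v\big)+\int|z|^3|\nu_v(z)-\nu_t(z)|\,dz.
$$

The first term has conditional mean $\lesssim U^2\sqrt T$, by Lemma 1, B2 and the Cauchy–Schwarz inequality. For the second, note that $Te^{|z|}>1$ when $|z|>|\ln T|$, so

$$
|z|^3\lesssim|\ln T|\,z^2+T(e^{3|z|}-1),\qquad z\in\mathbb R.
$$

By B3 and B2, the second term thus has conditional mean $\lesssim\sqrt T|\ln T|+T$. Now apply (6.10) to $H$. ∎

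**Lemma 3.** *Assume B2–B5 and the conventions of Section 6.1. On $\Omega_{N,M}$:*

(a) $\mathbb E(S\mid\mathcal F^{(0)})\lesssim\tau$;

(b) $\mathbb E\big(|D_p(u)|^2\mid\mathcal F^{(0)}\big)\lesssim T^2\Gamma_N^\circ$ *for $p=1,2,3$ and $|u|\le U$.*

*Proof.* (a) By (6.2) with $\ell=0$,

$$
(1+|k|)^3\psi(x,k)\lesssim e^{-|k|/2}\,Y(x)\,1_{\{|k|\le|x|\}}. \tag{6.11}
$$

The gaps $\Delta_j$ with $|k_{j-1}|\le|x|$ add up to at most $2|x|+\overline\Delta$. Also, $\mathbb E(|\widehat O_T(k_j)|\mid\mathcal F^{(0)})\lesssim O_T(k_j)$ by B5. Bounding the sum and the integral in $D_p$ separately by absolute values, and then using Lemma 1, we get

$$
\mathbb E(S\mid\mathcal F^{(0)})\lesssim\mathbb E_t^{\mathbb Q}\big[Y(\xi)(|\xi|+\overline\Delta)\big]\lesssim T+\sqrt T\,\overline\Delta.
$$

(b) Put $g_x(k)=k^pe^{iuk}\psi(x,k)$. Then $D_p(u)=Z+\mathbb E_t^{\mathbb Q}A(\xi)-\mathbb E_t^{\mathbb Q}B(\xi)$, where

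$$
Z=\sum_{j=2}^Nk_{j-1}^pe^{(iu-1)k_{j-1}}\varepsilon_{j-1}\Delta_j,
$$

$$
A(x)=\sum_{j=2}^N\int_{k_{j-1}}^{k_j}\big(g_x(k_{j-1})-g_x(k)\big)\,dk,\qquad B(x)=\int_{\mathbb R\setminus[\underline k,\overline k]}g_x(k)\,dk.
$$

*Noise.* Where $\psi(x,k)\ne0$ we have $|k|\le|x|\le Y(x)$. Since $p\ge1$, (6.11) gives $|k|^p\psi(x,k)\lesssim e^{-|k|/2}Y(x)^2$. Hence $|k|^pe^{-k}O_T(k)\lesssim Te^{-|k|/2}$ by Lemma 1, and B5 yields

$$
\mathbb E\big(|Z|^2\mid\mathcal F^{(0)}\big)\lesssim T^2\overline\Delta\sum_{j=2}^Ne^{-|k_{j-1}|}\Delta_j\le T^2\overline\Delta\,e^{\overline\Delta}\int_{\mathbb R}e^{-|k|}\,dk\lesssim T^2\overline\Delta.
$$

*Discretization.* The factor $k^p$ removes the jump of $\psi(x,\cdot)$ at zero. So $g_x$ is continuous, piecewise $C^1$ and supported in $[-|x|,|x|]$. For $k\notin\{0,x\}$ we have $|\partial_k\psi|\le1+\psi$, and (6.11) gives

$$
|g_x'(k)|\lesssim U(1+|k|)^3\psi(x,k)+|x|^p\lesssim UY(x).
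$$

Consequently,

$$
|A(x)|\le\overline\Delta\int_{-|x|}^{|x|}|g_x'(k)|\,dk\lesssim U\overline\Delta\,Y(x)^2.
$$

By Lemma 1 and (6.1), $\mathbb E_t^{\mathbb Q}|A(\xi)|\lesssim U\overline\Delta\,T\le T\,\overline\Delta^{1/2}$.

*Truncation.* Outside $[\underline k,\overline k]$ we have $|k|=L+y$ with $y\ge0$. Since $L\ge1$, it follows that $|k|^pe^{L-|k|}\le L^3(1+y)^3e^{-y}\lesssim L^3$. Then (6.2) with $\ell=L$ gives

$$
|B(x)|\lesssim L^3\,Y_L(x)\,(|x|-L)^+\le L^3\,Y_L(x)^2.
$$

As $L$ is $\mathcal F_t$-measurable and $L^3e^{-2L}$ is bounded, Lemma 1 yields $\mathbb E_t^{\mathbb Q}|B(\xi)|\lesssim T(L^3e^{-3L}+\sqrt T)$.

Combining the three bounds,

$$
\mathbb E\big(|D_p(u)|^2\mid\mathcal F^{(0)}\big)\lesssim T^2\big(\overline\Delta+L^6e^{-6L}+T\big)\lesssim T^2\Gamma_N^\circ.\qquad∎
$$
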